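# A Short Proof of Practical Stability for Distributed Model-Predictive Control with Reliable AoI Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Schoeffauer, Wunder, and Stursberg proposed a distributed model-predictive controller for constrained linear subsystems which exploits forecasts of the age of information (AoI). Their main theorem states that the closed loop is input-to-state practically stable if the forecasts are reliable, suitable terminal conditions hold, and the local problems are feasible. This paper gives a short, self-contained proof in the same setting, in which inputs are bounded and the horizon covers the largest actual or forecast age. The cost is viewed as a squared seminorm of the predicted trajectory. Shifting the trajectory repeatedly contracts this seminorm, and convexity shows that re-optimization preserves a fixed part of the contraction. The proof needs no case distinction, gives explicit constants, and admits semidefinite weights and unbounded state constraints.

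**Index Terms.** Age of information, distributed control, input-to-state practical stability, predictive control.

## I. Introduction

When controllers cooperate over a shared wireless network, each of them acts on outdated information about the others. Robust model-predictive control (MPC) can account for this by treating the unknown decisions of the neighbors as disturbances. The scheme of Hahn, Schoeffauer, Wunder, and Stursberg [1], which builds on [2], [3], reduces the resulting conservatism by using forecasts of the age of information. Its main result [1, Thm. 7] is input-to-state practical stability (ISpS) under reliable forecasts, terminal conditions, and feasibility. This paper gives a simpler proof of that theorem.

The proof in [1] follows the standard comparison of consecutive optimal costs [4]. It expands both costs, treats the case without deviations of the neighbors, adds four perturbation estimates for the general case, and iterates over the horizon. Completing this route takes further work. Several estimates apply the triangle inequality to squared norms and thereby omit cross terms (see Section V). Moreover, a decrease by the first stage cost has to be turned into a decrease by the norm of the whole prediction, although the prediction is re-optimized in every step.

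Among related analyses, [5], [6] use the square root of the optimal cost as a Lyapunov function, and this idea is adopted here. Those works rely on Lipschitz continuity of that function in the current state. In [1], the optimal cost also depends on commitments made to the neighbors in earlier steps. The recent finite-step analysis [7] of a different distributed scheme handles re-optimization through a separate mismatch bound.

In contrast, the present proof uses neither a regularity property of the value function nor a mismatch bound. It rests on one observation: the point of least norm in a convex set lies in the ball with diameter $[0,q]$, for every point $q$ of the set. Up to the disturbance, each optimal prediction is thus half the shifted previous one, plus a remainder of at most half the previous norm. A geometric sum then gives the theorem. The ball property is the classical characterization of projections, and the splitting into halves is the usual device for averaged maps [8]. The contribution lies in applying them to this closed loop.

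Section II fixes the notation, and Section III states what is required of the network. Section IV describes the controller and proves feasibility and stability, without using any result of [1]. Section V contains examples, and Section VI concludes.

## II. Set-Up and Notation

*Set-up:* Finitely many subsystems $i\in\mathcal N$ have decoupled dynamics. Subsystem $i$ is coupled to its neighbors $j\in\mathcal N^i$ by constraints and costs, and it learns about them only from time-stamped messages. All controllers use the horizon $H\ge1$.

*Notation:* The index $n|k$ marks a quantity for time $n$ as predicted at time $k$. For a symmetric $Q\succeq0$, let $\|y\|_Q^2=y^\top Qy$. Bold symbols denote quantities stacked over several subsystems. The index $i$ is omitted from quantities that belong to the local problem of subsystem $i$.

## III. Communication Network

The newest message from $j$ that is available to $i$ at time $k$ was issued at time $k-a_k^{ij}$. The age of information satisfies $a_k^{ij}\ge1$ and $a_{k+1}^{ij}\le a_k^{ij}+1$. The network controller supplies forecasts $a_{n|k}^{ij}$ for $k\le n<k+H$, with $a_{k|k}^{ij}=a_k^{ij}$. How they are generated is irrelevant for what follows.

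**Assumption 1.** For each $i$ there is an integer $\bar a\le H$ such that, for all $j\in\mathcal N^i$,

$$1\le a_{n|k}^{ij}\le\bar a\quad(k\le n<k+H),\qquad a_{n|k+1}^{ij}\le a_{n|k}^{ij}\quad(k<n<k+H).$$

This is the reliability condition of [1, Asm. 3], together with the bound $\bar a\le H$ that is imposed in the stability proof there. The largest possible age $\bar a$ is understood to bound the forecasts as well. This is implicit in [1], where the terminal feedback with delay is used as an admissible input.

## IV. Distributed Control System

The subsystems evolve according to

$$x_{k+1}^i=A^ix_k^i+B^iu_k^i,\qquad u_k^i\in\mathcal U^i,\tag{1}$$

with compact polytopes $\mathcal U^i$. Stacking the states of $i$ and its neighbors gives the augmented model $\mathbf x^+=\mathbf A\mathbf x+\mathbf Bv+\mathbf B_1\mathbf u$. Here $v$ is the local input, and $\mathbf u\in\mathbb U=\prod_{j\in\mathcal N^i}\mathcal U^j$ collects the inputs of the neighbors. The state $\mathbf x$ is constrained to a polyhedron $\mathbb X$, which may be unbounded. The stage cost of $z=(\mathbf x,v,\mathbf u)$ is

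$$L(z)=\|\mathbf x\|_{Q_x}^2+\|(v,\mathbf u)\|_{Q_u}^2,\qquad Q_x,Q_u\succeq0.$$

For a terminal state $\xi=(\mathbf y_1,\dots,\mathbf y_{\bar a})$ and a terminal gain $K$, define

$$A_\xi\xi=(\mathbf y_2,\dots,\mathbf y_{\bar a},\ \mathbf A\mathbf y_{\bar a}+\mathbf BK\mathbf y_1),\qquad B_\xi\mathbf u=(0,\dots,0,\mathbf B_1\mathbf u).$$

The terminal conditions are those of [1, Asm. 4].

**Assumption 2.** For each $i$, the terminal polyhedron $\mathbb X_\xi\subseteq\mathbb X^{\bar a}$, the gain $K$, and the terminal weight $P\succeq0$ satisfy:

1. $A_\xi\xi+B_\xi\mathbf u\in\mathbb X_\xi$ for all $\xi\in\mathbb X_\xi$ and $\mathbf u\in\mathbb U$.
2. $K\mathbf y_1\in\mathcal U^i$ for all $\xi\in\mathbb X_\xi$.
3. $\|A_\xi\xi\|_P^2+L(\mathbf y_{\bar a},K\mathbf y_1,0)\le\|\xi\|_P^2$ for all $\xi$.
4. If $\|\mathbf y_l\|_{Q_x}=0$ for all $l$, then $\|\xi\|_P=0$.

*Plans:* A *plan* is any tuple $p=(z_0,\dots,z_{H-1},\mathbf x_H)$ with stages $z_l=(\mathbf x_l,v_l,\mathbf u_l)$. No dynamics are imposed in this definition. The terminal state of $p$ is $\xi(p)=(\mathbf x_{H-\bar a+1},\dots,\mathbf x_H)$. The vector space of plans carries two seminorms:

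$$\|p\|^2=\sum_{l=0}^{H-1}L(z_l)+\|\xi(p)\|_P^2,\qquad |p|^2=\sum_{l=0}^{H-1}L(z_l)+\|\mathbf x_H\|_{Q_x}^2.$$

The first expression is the MPC cost, and $\langle\cdot,\cdot\rangle$ denotes its symmetric bilinear form. The second is the weighted trajectory norm in which [1] measures stability. Two linear maps describe the shift of a plan and the appended input of the neighbors:

$$\begin{aligned}Sp&=\big(z_1,\dots,z_{H-1},\ (\mathbf x_H,K\mathbf x_{H-\bar a+1},0),\ \mathbf A\mathbf x_H+\mathbf BK\mathbf x_{H-\bar a+1}\big),\\ G\mathbf u&=\big(0,\dots,0,\ (0,0,\mathbf u),\ \mathbf B_1\mathbf u\big).\end{aligned}$$

Note that $\xi(Sp+G\mathbf u)=A_\xi\xi(p)+B_\xi\mathbf u$, and that $Sp$ does not depend on $z_0$.

*Messages:* The message of $j$ at time $s$ contains $x_s^j$. For each time $m$, it also specifies a polytope $\mathcal U_{m|s}^j\subseteq\mathcal U^j$ of possible inputs and a nominal input in this set. In the notation of [1], $\mathcal U_{m|s}^j$ is the nominal input plus the uncertainty set. For $m\ge s+H$ it equals $\mathcal U^j$, and for $m\le s$ it is the singleton $\{u_m^j\}$. (Inputs before time $s$ matter only through $x_s^j$ and need not be transmitted.) At time $k$, subsystem $i$ thus faces the set of *scenarios*

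$$\mathcal D_k=\big\{\omega=(\omega_m^j):\ \omega_m^j\in\mathcal U^j_{m|k-a_k^{ij}}\ \text{ for all } m \text{ and } j\in\mathcal N^i\big\}.$$

The nominal inputs form a scenario $\bar\omega_k\in\mathcal D_k$, whose entry for time $m$ is denoted by $\mathbf u_{m|k}$.

*Control law:* A *policy* $\pi=(\pi_k,\dots,\pi_{k+H-1})$ at time $k$ consists of affine functions of $\omega$, where $\pi_n$ depends only on the entries $\omega_m^j$ with

$$k-a_k^{ij}<m\le n-a_{n|k}^{ij}.\tag{2}$$

In particular, $\pi_k$ is constant. This is the disturbance feedback [9] with the structure of [1, Asm. 3.3], written in terms of $\omega$ instead of $\omega-\bar\omega_k$.

Let $\mathbf x_n(\pi,\omega)$ be the augmented state obtained from (1) by driving $x_k^i$ with $\pi(\omega)$ and each $x^j_{k-a_k^{ij}}$ with $\omega^j$. Let $p(\pi,\omega)$ be the plan with stages $(\mathbf x_n(\pi,\omega),\pi_n(\omega),\omega_n)$ for $k\le n<k+H$ and last state $\mathbf x_{k+H}(\pi,\omega)$. The policy is *admissible* if, for all $\omega\in\mathcal D_k$ and $k\le n<k+H$,

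$$\pi_n(\omega)\in\mathcal U_{n|k-1}^i,\qquad\mathbf x_n(\pi,\omega)\in\mathbb X,\qquad\xi(p(\pi,\omega))\in\mathbb X_\xi.\tag{3}$$

The local problem is

$$V_k=\min_{p\in\mathcal Z_k}\|p\|^2,\qquad\mathcal Z_k=\{p(\pi,\bar\omega_k):\ \pi\text{ admissible at time }k\}.\tag{4}$$

Only finitely many entries of $\omega$ enter (3), and it suffices to check the vertices of their range. Hence $\mathcal Z_k$ is an affine image of a polyhedron. It is therefore a convex polyhedron, and the minimum is attained if it is nonempty.

Subsystem $i$ selects any optimal policy $\pi$ and applies $\pi_k$. The optimal plan is denoted by $p_k=p(\pi,\bar\omega_k)$. The subsystem announces the nominal inputs $\pi_n(\bar\omega_k)$, together with sets that satisfy

$$\pi_n(\mathcal D_k)\subseteq\mathcal U_{n|k}^i\subseteq\mathcal U_{n|k-1}^i,\qquad k\le n<k+H.\tag{5}$$

These inclusions are all that is needed of the constraint update in [1], [2]. The messages issued before time $0$ are initial data and are nested in the same way. A leader that follows its own reference is also allowed, provided that its announced sets are nested.

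*Disturbance:* For the optimal policy $\pi$ at time $k$, let

$$w_k=p(\pi,\bar\omega_{k+1})-p(\pi,\bar\omega_k),\quad\text{with stage }0\text{ replaced by zero}.$$

This is the change of the prediction caused by new information, and it vanishes if the neighbors keep to their nominal inputs. In [1], $p_k$ and $w_k$ are called $\tilde z_k^i$ and $\delta\tilde z_k^i$ (see also Remark 8).

Recursive feasibility follows from the usual shifting argument [4], [9], as in [1, Thm. 5]. It is included to keep the paper self-contained.

**Theorem 3.** If Assumptions 1 and 2 hold and (4) is feasible for all subsystems at $k=0$, then it is feasible for all subsystems and all $k\ge0$. Moreover,

$$q_k:=S(p_k+w_k)+G\mathbf u_{k+H|k+1}\in\mathcal Z_{k+1}.\tag{6}$$

*Proof.* Suppose that all problems are feasible up to time $k$. The messages held at time $k+1$ were issued no later than $k$ and no earlier than those held at time $k$. Thus (5) gives $\mathcal D_{k+1}\subseteq\mathcal D_k$. With the optimal policy $\pi$ at time $k$, set

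$$\pi'=\big(\pi_{k+1},\dots,\pi_{k+H-1},\ K\mathbf x_{k+H-\bar a+1}(\pi,\cdot)\big),$$

and substitute the true inputs for all entries $\omega_m^j$ with $m\le k+1-a_{k+1}^{ij}$. Then $\pi'$ satisfies (2) at time $k+1$ by Assumption 1: the forecasts do not increase, and the last component involves only entries with $m\le k+H-\bar a$.

Let $\omega\in\mathcal D_{k+1}$. This scenario agrees with the substituted inputs, and $\pi_k$ has been applied. Hence $\pi$ and $\pi'$ generate the same states at times $k+1,\dots,k+H$, so that

$$p(\pi',\omega)=Sp(\pi,\omega)+G\omega_{k+H}.$$

The input constraints in (3) follow from (5) and Assumption 2.2. The state constraints are inherited from $\pi$, using $\mathbb X_\xi\subseteq\mathbb X^{\bar a}$ at time $k+H$. The terminal constraint follows from Assumption 2.1. Thus $\pi'$ is admissible, and $\omega=\bar\omega_{k+1}$ gives (6). ∎

The disturbance is uniformly bounded. Indeed, $\bar\omega_k$ and $\bar\omega_{k+1}$ both lie in $\mathcal D_k$, so $w_k$ compares two responses of (1), from the same initial states, to inputs in compact sets over at most $H+\bar a$ steps.

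Stability is understood as in [1, Def. 6], which combines the Lyapunov conditions of [10] with the multi-step relaxation of [11].

**Definition 4.** The closed loop of a subsystem is *ISpS* if there are a function $V$, an integer $\hat H\ge1$, constants $c_1,c_2,c_3,\nu>0$ and $d_1,d_2\ge0$, and a $\mathcal K$-function $\phi$ such that every initially feasible run satisfies, for all $k\ge0$,

$$c_1|p_k|^\nu\le V(p_k)\le c_2|p_k|^\nu+d_1,\tag{7}$$

$$V(p_{k+\hat H})-V(p_k)\le-c_3|p_k|^\nu+\hat H\phi(W_k)+\hat Hd_2,\tag{8}$$

where $W_k=\max_{k\le n\le k+\hat H}|w_n|$.

The minus sign in (8) is missing in [1, Def. 6], but appears in the conclusion of the proof there. That proof bases its offset on the quantity

$$\gamma^2=\max_{\mathbf u\in\mathbb U}\|G\mathbf u\|^2=\max_{\mathbf u\in\mathbb U}\big(\|(0,\mathbf u)\|_{Q_u}^2+\|B_\xi\mathbf u\|_P^2\big).$$

The further hypothesis of [1, Thm. 7], that $L$ has a zero, always holds and is omitted.

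**Theorem 5.** Let Assumptions 1 and 2 hold with $Q_x,Q_u\succeq0$, and let (4) be feasible for all subsystems at $k=0$. Put $\hat H=H+1$ and $\varepsilon_k=\|w_k\|+\|G\mathbf u_{k+H|k+1}\|$. Then each subsystem has a constant $\lambda\in(0,1)$, independent of the run, such that

$$\|p_{k+\hat H}\|\le\lambda\|p_k\|+\sum_{l=0}^{\hat H-1}\varepsilon_{k+l}\qquad\text{for all }k\ge0.\tag{9}$$

Its closed loop is ISpS with the optimal cost $V(p_k)=V_k$, with $\nu=2$, $d_1=0$, and $d_2=2\hat H\gamma^2/(1-\lambda)$. If $Q_x,Q_u\succ0$, as assumed in [1], the same statements hold with $\hat H=H$.

*Proof.* **1) The shift contracts.** By Assumption 2.3, every plan satisfies $\|Sp\|^2\le\|p\|^2-L(z_0)$. In particular, $S$ is nonexpansive. Applying the inequality $H+1$ times gives

$$0\le\|S^{\hat H}p\|^2\le\|p\|^2-|p|^2.$$

Thus $|p|\le\|p\|$. Conversely, $|p|=0$ implies $\|p\|=0$ by Assumption 2.4. Seminorms with the same kernel on a finite-dimensional space are equivalent, so there is $\kappa\ge1$ with

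$$|p|^2\le\|p\|^2\le\kappa|p|^2,\qquad\|S^{\hat H}p\|\le\rho\|p\|,\qquad\rho=\sqrt{1-1/\kappa}<1.\tag{10}$$

This includes (7) with $d_1=0$.

**2) Re-optimization keeps half of the shifted plan.** The plan $p_{k+1}$ minimizes $\|\cdot\|^2$ on the convex set $\mathcal Z_{k+1}$, which contains $q_k$. Differentiating along the segment from $p_{k+1}$ to $q_k$ gives $\langle p_{k+1},q_k-p_{k+1}\rangle\ge0$, or equivalently

$$\|p_{k+1}-\tfrac12q_k\|\le\tfrac12\|q_k\|.$$

Since $\|q_k-Sp_k\|\le\varepsilon_k$ by (6), it follows that

$$\|p_{k+1}-\tfrac12Sp_k\|\le\tfrac12\|p_k\|+\varepsilon_k.\tag{11}$$

**3) Summation.** Fix $k$ and let $\Delta_l=\|p_{k+l}-2^{-l}S^lp_k\|$. Then $\Delta_0=0$ and $\|p_{k+l}\|\le\Delta_l+2^{-l}\|p_k\|$. By (11),

$$\Delta_{l+1}\le\tfrac12\Delta_l+\tfrac12\|p_{k+l}\|+\varepsilon_{k+l}\le\Delta_l+2^{-l-1}\|p_k\|+\varepsilon_{k+l}.$$

Hence $\Delta_{\hat H}\le(1-2^{-\hat H})\|p_k\|+E$, where $E$ denotes the sum in (9). By (10), $\|p_{k+\hat H}\|\le\Delta_{\hat H}+2^{-\hat H}\rho\|p_k\|$. This proves (9) with

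$$\lambda=1-2^{-\hat H}(1-\rho).$$

Convexity of the square turns (9) into $V_{k+\hat H}\le\lambda V_k+E^2/(1-\lambda)$. Since $E\le\hat H(\sqrt\kappa\,W_k+\gamma)$,

$$V_{k+\hat H}-V_k\le-(1-\lambda)|p_k|^2+\frac{2\hat H^2}{1-\lambda}\big(\kappa W_k^2+\gamma^2\big).$$

This is (8) with $\phi(r)=2\hat H\kappa r^2/(1-\lambda)$ and the stated $d_2$.

Finally, let $Q_x,Q_u\succ0$. Then $\sum_{l<H}L(z_l)$ is positive definite on the subspace of plans that obey the augmented model, because $z_{H-1}$ determines $\mathbf x_H$. On this subspace, $H$ shifts therefore contract by some factor $\rho<1$. Step 3 applies the contraction only to $p_k$, which lies in the subspace, so $\hat H=H$ suffices. ∎

The following remarks are not needed for the proof.

**Remark 6 (Trajectory bound).** Inequality (11) implies $\|p_{k+1}\|\le\|p_k\|+\varepsilon_k$. Using this for the first $k\bmod\hat H$ steps and (9) afterwards gives

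$$|p_k|\le\sqrt\kappa\,\lambda^{\lfloor k/\hat H\rfloor}|p_0|+\frac{\hat H}{1-\lambda}\sup_{n\ge0}\varepsilon_n.$$

In particular, $|p_k|$ decays exponentially if the neighbors keep to their nominal inputs and the appended nominal inputs are zero.

**Remark 7 (One-step decrease).** The conditions of Definition 4 also hold without the relaxation, for another function $V$. Let $g(\theta)=\sum_{l\ge0}\theta^l\|S^l\|$, with the induced operator seminorm. By Step 1, $g$ is continuous on $[0,1)$ and $g(\frac12)<2$. Choose $\theta\in(\frac12,1)$ with $\theta g(\theta)\le1$, and put $N(p)=\sum_{l\ge0}\theta^l\|S^lp\|$. Then $\|p\|\le N(p)\le g(\theta)\|p\|$ and $\theta N(Sp)=N(p)-\|p\|$, so (11) yields

$$N(p_{k+1})\le\frac{1}{2\theta}N(p_k)+g(\theta)\varepsilon_k.$$

Thus $V=N$ satisfies (7) and (8) with $\hat H=\nu=1$, $d_1=0$, and $d_2=g(\theta)\gamma$.

**Remark 8 (Reading of the disturbance).** The proof in [1] evaluates $\delta\tilde z_k^i$ along the shifted input sequence, which gives $w_k$. Its notation can also be read as the difference $w_k^*$ of two consecutive *optimal* plans on their common times. For the positive definite weights of [1], this reading is covered as well. The plan $p_{k+1}-Sp_k$ is a fixed linear function of $w_k^*$, of $\mathbf u_{k+H|k+1}\in\mathbb U$, and of

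$$v_{k+H|k+1}-K\mathbf x_{k+H-\bar a+1|k}\in\mathcal U^i-\mathcal U^i.$$

Hence $\|p_{k+1}-Sp_k\|\le C(|w_k^*|+1)$ for a constant $C$. By the triangle inequality, (11) holds with this bound in place of $\varepsilon_k$. Step 3 then gives ISpS with respect to $w_k^*$, with $d_1=0$ and different $\phi$ and $d_2$.

## V. Examples

*Platoon:* The platoon in [1] uses the weights

$$Q_x=\begin{bmatrix}Q&-Q\\-Q&Q\end{bmatrix},\qquad Q=\operatorname{diag}(5,1),\qquad Q_u=0.1\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Both are positive semidefinite and singular, and the state constraint bounds only the gap between two vehicles. Theorem 5 applies to such data whenever Assumptions 1 and 2 and initial feasibility hold. The seminorm $|p_k|$ then measures the predicted differences in position, velocity, and acceleration.

*Size of the offset:* Consider a leader $x_{k+1}^1=\frac12x_k^1+u_k^1$ and a follower $x_{k+1}^2=u_k^2$, with inputs in $[-1,1]$ and $x_0^1=x_0^2=0$. For the follower, take $\mathbf x=(x^2,x^1)$ and

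$$H=\bar a=1,\quad Q_x=Q_u=I,\quad K=0,\quad P=\operatorname{diag}(1,\tfrac43),\quad\mathbb X=\mathbb X_\xi=[-1,1]\times[-2,2].$$

Assumptions 1 and 2 hold, and $\gamma^2=7/3$. Let the leader announce and apply the input $1$ for all times $k\ge0$. Then $w_k=0$, the optimal input of the follower is zero, and

$$x_k^1=2-2^{1-k},\qquad V_k=(x_k^1)^2+1+\tfrac43(x_{k+1}^1)^2.$$

This gives $V_1-V_0=8/3>\gamma^2$. The one-step estimate in [1] bounds this difference by $\gamma^2$ minus the first stage cost, so the cross terms omitted there do matter, and a factor in front of $\gamma^2$ is needed.

Furthermore, $V_k$ converges while $|p_k|^2\to9$. For the optimal cost and $\nu=2$, inequality (8) thus forces $\hat Hd_2\ge9c_3$. Scaling all sets and signals by $t>0$ multiplies both this bound and $\gamma^2$ by $t^2$. For fixed $c_3$ and $\hat H$, an offset of order $\gamma^2$ is therefore unavoidable in general.

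## VI. Conclusions

Under reliable bounded forecasts, the terminal conditions, and initial feasibility, practical stability of the scheme in [1] follows from two inequalities. The terminal cost makes a power of the shift a contraction, and convexity keeps each optimal plan close to half of the shifted one. The network and the constraints enter only through the convexity of $\mathcal Z_k$ and the candidate (6). The constants have not been optimized. In particular, the margin $1-\lambda$ obtained here decreases exponentially with the horizon, so it should not be read as an estimate of the actual convergence rate.
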